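# The Smoothed Complexity of Message Passing over Non-Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm MpMap computes exact MAP predictions under non-convex linear constraints when the problem factorizes along a tree. Its guarantee is exponential in the diameter of the tree, yet it performs well even on paths. We ask whether exponentially large messages survive a small random perturbation of the instance, and show that they do not. Shift each inequality and reweight the density by noise of size $\sigma$. If the pieces of the density are log-concave, then with high probability every message has a number of pieces polynomial in the instance size and $1/\sigma$, on trees of any diameter. The feasible set may be disconnected and the density multimodal. For arbitrary pieces, the exponent drops from linear in the diameter to at most logarithmic. Perturbing only the constraints, or only the density, is not enough.

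## 1. Intro

Predicting under hard constraints means maximizing a density over the solutions of a formula in linear real arithmetic. Kurscheidt, Masina, Sebastiani and Vergari (2026) call this problem MAP($\mathcal{LRA}$). For tree-shaped instances they solve it exactly with MpMap, which sends univariate piecewise functions from the leaves to the root. The cost is governed by the number of pieces of these messages. Their bound on this number has the diameter $d$ in the exponent, so their tractability theorem assumes that $d$ is bounded.

Their experiments suggest that more is true: MpMap beats approximate optimizers even on paths, where $d$ is largest. No worst-case bound can account for this, because the problem is NP-hard on paths. We therefore ask: *do the messages remain exponentially large after the instance is slightly perturbed?*

First, **C1)** we prove that the perturbed messages have polynomial size on every tree if the pieces of the density are log-concave, or if the two-variable inequalities on each edge are parallel (Sec. 4). For exponentiated polynomial pieces, MpMap then runs in smoothed polynomial time with no assumption on the diameter.

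Second, **C2)** for arbitrary pieces we replace the worst-case exponent $O(d)$ by $O(1+\log d/\log\log N)$, where $N$ measures the instance size and the inverse noise. This is polynomial for polylogarithmic diameter, and quasi-polynomial always.

Lastly, **C3)** we show that noise is needed in both the constraints and the density (Sec. 5).

## 2. MAP Inference Under Perturbed Algebraic Constraints

**Notation.** The variables $x_1,\dots,x_n$, with $n\ge2$, are the nodes of a rooted tree of diameter $d$. We write an edge as $e=(u,v)$, with $u$ the parent. A *scope* is a node or an edge. Distances are taken in the maximum norm.

**Constraints.** There are at most $m$ *atoms* $a_k\cdot x\le b_k$, with $\|a_k\|_\infty=1$. Each belongs to one scope and mentions only its variables. An equality counts as two atoms. We call $b_k$ the *offset* and $r_k(x)=b_k-a_k\cdot x$ the *residual*. An atom is *tight* if $r_k(x)=0$, and *slanted* if it mentions two variables.

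**Densities.** Each scope $S$ carries a factor. For each truth assignment $\omega$ to the atoms of $S$, either $\omega$ is forbidden and the factor is zero, or the factor equals
$$\exp\sum_{i\in S}f_{S,\omega,i}(x_i).$$
The functions $f$ come from a list $\mathcal F$ of at most $m$ functions. They are real-analytic near $[-1,1]$, and on that interval $|f|,|f'|,|f''|\le L$, where $L\ge1$. Each node factor enforces $|x_i|\le1/2$ through two atoms.

Polynomials $f$ give the family $\Omega^{\mathsf{PEP}}$ of Kurscheidt et al. on a bounded domain. Logarithms of polynomials positive on $[-1,1]$ give members of their family $\Omega^{\mathsf{PP}}$.

**Example 2.1 (Subset sum).** Take a path with constant density and constraints $x_i-x_{i-1}\in\{0,c_i\}$, and fix both end variables. Feasibility is the subset-sum problem, an encoding that Zeng et al. (2020b) use for integration. Here all pieces are log-concave and the slanted atoms on each edge are parallel.

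**Definition 2.2 (Perturbation).** Let $0<\sigma\le1/4$, and draw all $\beta_k,\theta_i,\xi_k$ independently and uniformly from $[-\sigma,\sigma]$. The *$\sigma$-perturbation* adds $\beta_k$ to each offset and multiplies the density by
$$\exp\Big(\sum_i\theta_ix_i+\sum_k\xi_k\,\mathbb 1[a_k\cdot x\le b_k]\Big).$$
We call $\theta_i$ a *tilt* and $\xi_k$ a *reward*. From now on, $b_k$ denotes the perturbed offset.

The perturbation preserves the tree, the Boolean structure, the vectors $a_k$ and membership in $\Omega^{\mathsf{PEP}}$. It may turn an equality into a thin slab or an empty set. Our results concern the perturbed instance.

**Messages.** We work with logarithms, on $[-1,1]$. The message $M_v(t)$ is the supremum of the log-product of all factors in the subtree of $v$, given $x_v=t$. For $e=(u,v)$, the message $M_e(t)$ also includes the factor of $e$, and is taken given $x_u=t$. A *breakpoint* is a point of $(-1,1)$ near which the message is neither analytic nor identically $-\infty$.

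## 3. The SoTA of Message Sizes

**Worst-case bounds.** For $\Omega^{\mathsf{PEP}}$, with degree $q$ and $c$ atoms per factor, Kurscheidt et al. (2026) bound the number of pieces by $O(d\,c^{5d+1}(2n)^{d+1}q^{2d})$. They build on the analysis of integration by Zeng et al. (2020a). Del Pia and Khajavirad (2026) obtain linearly many pieces on forests for quadratic objectives with box constraints alone. With two-variable inequalities, even a linear program on a path can have an exponential parametric solution (Gärtner et al., 2013).

**Smoothed linear programming.** Smoothed analysis is due to Spielman and Teng (2004). Kelner and Spielman (2006) and Bach et al. (2025) analyze simplex paths with random right-hand sides, which preserve sparsity as our model does. These results concern a linear objective on one polytope. From this literature, including Bach and Huiberts (2025), we take the idea of translating the noise so that an optimal solution acquires a margin.

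**Smoothed discrete optimization.** Beier and Vöcking (2004) bound the expected size of the dynamic-programming tables for random knapsack instances. Beier and Vöcking (2006) define smoothed polynomial time by the kind of tail bound that we prove. Our Propositions A.3 and A.4 adapt their gap arguments, which descend from the isolation lemma of Mulmuley et al. (1987). In our setting the variables are continuous, and the slopes multiplied along a path can amplify or suppress noise exponentially.

We know of no earlier smoothed bound for messages under SMT constraints.

## 4. Perturbed Messages Are Small on Every Tree

**Theorem 4.1 (Smoothed message size).** *Let $0<\varepsilon<1$ and $N=nmL/(\sigma\varepsilon)$. Take the $\sigma$-perturbation of any instance of Sec. 2. With probability at least $1-\varepsilon$, every message has at most*

1. *$N^{O(1)}$ breakpoints, if all functions in $\mathcal F$ are concave, or if the slanted atoms of each edge are parallel;*
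2. *$N^{O(1+\log d/\log\log N)}$ breakpoints in general.*

*The implied constants are absolute.*

The first case allows arbitrary clauses on each edge and arbitrary jumps between pieces. Neither case assumes anything about the conditioning of the constraints.

**Running time.** Consider $\Omega^{\mathsf{PEP}}$ with degree $q$, and count real arithmetic and univariate root finding as elementary operations. Degrees do not grow during message passing. Each step of MpMap takes time polynomial in $m$, $q$ and the sizes of its incoming messages. If adjacent equal pieces are merged after each step, Theorem 4.1 therefore bounds the running time, up to a polynomial in $q$.

We outline the proof here and give it in full in Appendix A.

**Sources and chains.** A breakpoint is created at some node, its *source*. It is then copied towards the root along a *chain* of tight slanted atoms. Foschini et al. (2014) make a similar distinction for time-dependent shortest paths. A source may be copied twice at each edge, which causes the exponential growth. We bound the number of copies directly, since any loss per edge would compound.

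**Distinguishable chains are few.** Random offsets give the relevant value functions polynomial expected variation. Random tilts and rewards let us assume that an optimal chain wins by a margin. Passing from one chain to another then consumes a definite amount of variation, unless the two differ only at *narrow* edges, where two atoms are almost tight at once.

**Narrow edges are rare.** If an optimal chain has several narrow edges, part of it nearly joins two corners of the constraints. These corners are independent of the noise between them, which makes the event unlikely. This is the only step at which the two cases of the theorem differ.

## 5. Both Kinds of Noise Are Needed

**Proposition 5.1.** *Let $\sigma\le1/100$. If we omit either the offset noise $\beta$ or the tilts $\theta$, there is an instance on a path, with $m=O(n)$, $L=1$ and linear $f$, whose root message has at least $2^{n-1}$ pieces for every value of the remaining noise.*

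*Proof.* Root the path at $x_1$. For $\beta=0$, take a constant density and impose $|x_{i+1}-3x_i|=1$. The preimage of a subset of $[-\frac12,\frac12]$ consists of two disjoint scaled copies inside that interval. So $M_1$ is finite on exactly $2^{n-1}$ disjoint intervals.

For $\theta=0$, we use a variant of the Klee–Minty construction of Gärtner et al. (2013). Impose $x_{i+1}\le1-6|x_i|$ and take the density $\exp\sum_i100^{-i}x_i$. All atoms are forced to be true, so the rewards add a constant. The perturbed constraint is
$$x_{i+1}\le g_i(x_i)=\min(c-6x_i,\;c'+6x_i),\qquad c,c'\in[0.94,1.06].$$
Suppose that $M_{i+1}$ is finite on an interval $I\subseteq[-0.51,0.51]$, and is piecewise linear there with slopes in $100^{-i-1}[\frac12,2]$. This holds for $M_n$. Up to a constant,
$$M_i(t)=100^{-i}t+M_{i+1}\big(\min(g_i(t),\max I)\big)$$
on the interval $\{g_i\ge\min I\}\subseteq[-0.27,0.27]$. Its slopes lie in $100^{-i}[0.88,1.12]$, so the induction continues. Both branches of $g_i$ cover $I$, so the number of pieces at least doubles. ∎

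## 6. Conclusion

After a small perturbation, exact message passing no longer needs a bounded diameter. The messages are polynomial for log-concave pieces and at most quasi-polynomial in general. We have not proved a polynomial bound for arbitrary pieces; improving Proposition A.5 would suffice. We also do not know whether the rewards can be omitted. Finally, the benchmarks of Kurscheidt et al. come from a different random model, so our theorem supports their observation without covering those instances literally.

## A. Perturbed Messages Are Small on Every Tree

### A.1 Subproblems and General Position

Throughout, $C$ denotes $(nmL/\sigma)^c$ for an absolute constant $c$ that may increase from one occurrence to the next. The parameter $K$ exceeds a sufficiently large such quantity, and is fixed in Sec. A.6.

**Subproblems.** A *subproblem* is a set of scopes, with some of their variables *pinned* to values in $[-1,1]$. The node scope of every unpinned variable must belong to the set.

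A *configuration* $(x,s)$ consists of a point $x$ with coordinates in $[-1,1]$ that agrees with the pins, and a truth value $s_k=\pm1$ for each atom. We require that no assignment be forbidden and that $s_kr_k(x)\ge0$ for all $k$. Its *value* is the sum of the functions $f$ selected by $s$, the tilt terms of all its variables, and the rewards of the atoms with $s_k=+1$.

Fix $R$ with $2\le R\le C$ that bounds all values in absolute value whenever $|\theta_i|,|\xi_k|\le1$. The *value function* $V$ maps the pins to the optimal value, or to $-2R$ if there is no configuration.

Until Sec. A.6, we define $M_v$ and $M_e$ by maximizing over configurations, keeping $-\infty$ for infeasibility. They are upper semicontinuous. The tilt of $x_u$ is left out of $M_e$, which affects no argument.

We use two facts about general position.

**(G1)** For fixed offsets and pins, the optimal configuration is almost surely unique. Indeed, the rewards separate the optimal values of different $s$. For fixed $s$, the optimal value is convex in $\theta$, hence almost everywhere differentiable, and every maximizer is a subgradient.

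**(G2)** For fixed pins, almost surely, atoms that are tight at a common point have linearly independent coefficient vectors on the unpinned variables. A dependency would impose a linear equation on their offsets.

**Proposition A.1 (Coincidences).**

*(a) Suppose the coefficient vectors of a set $J$ of atoms have rank at most $|J|-j$ on the unpinned variables. Let their offsets be independent with densities at most $1/\eta$, where $4m\delta\le\eta$. The probability that some point has $|r_k|\le\delta$ for all $k\in J$ is at most $(4m\delta/\eta)^j$.*

*(b) Let $\delta\le1$. Except with probability $C\sqrt\delta$, whenever two slanted atoms of one edge have $|r_k|\le\delta$ at a point of $[-1,1]^2$, their lines cross at a* corner *within $2\sqrt\delta$ of that point.*

*Proof.* (a) Choose a basis of maximal volume among the vectors. By Cramer's rule, the others are combinations of it with coefficients in $[-1,1]$. Given the offsets of the basis, each other offset is confined to an interval of length $4m\delta$.

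(b) If $|\det(a_k,a_{k'})|\ge\sqrt\delta$, apply Cramer's rule. Otherwise, for some $|\alpha|\le1$, the vector $a_{k'}-\alpha a_k$ has $\ell_1$-norm at most $\sqrt\delta$. Then such a point exists only if $|b_{k'}-\alpha b_k|\le3\sqrt\delta$. Sum the probabilities over all pairs. ∎

### A.2 Stability of Optimal Configurations

Fix a subproblem with pins $y$. Its *$\eta$-neighbors* are the problems obtained by moving each pin and each offset by at most $\eta$. We write $\operatorname{osc}_\eta V$ for the oscillation of $V$ over them.

**Proposition A.2 (Variation).** *Fix $\theta,\xi$ with entries in $[-1,1]$. Then $\mathbb E\operatorname{osc}_\eta V\le C\eta$. As a function of one pin, $V$ has expected total variation at most $C$. Both claims remain true if the conditions $s_kr_k\ge0$ are replaced by $s_kr_k\ge c_{k,s_k}$, for constants $c_{k,\pm}\in[0,\infty]$.*

*Proof.* Let $V^+$ and $V^-$ be the values at $y$ when all these conditions are relaxed, respectively tightened, by $3\eta$. Passing to a neighbor changes each residual by at most $3\eta$ and each value by at most $C\eta$. Hence $\operatorname{osc}_\eta V\le V^+-V^-+C\eta$.

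Go from $V^-$ to $V^+$ one atom at a time. With everything else fixed, relaxing atom $k$ by $\alpha$ gives the value
$$\max\big(g_+(b_k+\alpha),\,g_-(b_k-\alpha)\big).$$
Here $g_+$ is nondecreasing, $g_-$ is nonincreasing, and both take values in $[-2R,R]$. The increase from $\alpha=-3\eta$ to $\alpha=3\eta$ therefore has integral at most $36R\eta$ over $b_k$. Divide by $2\sigma$ and sum over $k$.

For the variation, cut $[-1,1]$ into closed intervals of length $\eta$. The variation is at most twice the lower limit, as $\eta\to0$, of the sum of the oscillations on them. Apply Fatou's lemma. ∎

Call a set of problems *stable* if all are infeasible, or if all are feasible and all their optimal configurations have the same $s$. A point $t$ is *regular* for a message if the problems with pins in some neighborhood of $t$ form a stable set. Near a regular point with a finite value, the message is a maximum over the fibers of one polytope, and so is continuous.

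**Proposition A.3 (Truth values).** *The $\eta$-neighbors form a stable set, except with probability $C\eta$. The expected number of irregular points of a message is at most $C$.*

*Proof.* If $\operatorname{osc}_\eta V<R$, feasibility is the same for all neighbors. For an atom $k$, let $V_\pm$ be the value functions restricted to $s_k=\pm1$, with $\xi_k$ set to zero. If
$$|V_++\xi_k-V_-|>\operatorname{osc}_\eta V_++\operatorname{osc}_\eta V_-,$$
then $s_k$ is the same in all optimal configurations of all neighbors. Given the other noise, this inequality fails with probability at most its right-hand side divided by $\sigma$. Proposition A.2 gives the first claim.

For the second, cut $[-1,1]$ into intervals of length $\eta$. The expected number of them that contain an irregular point is at most $C$. Apply Fatou's lemma. ∎

**Proposition A.4 (Residuals).** *Let $0<\eta\le\delta\le1$. Except with probability $C\sqrt{\eta/\delta}$, feasibility is the same for all $\eta$-neighbors, and any optimal points $x',x''$ of any two of them satisfy*
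$$|r_k(x')|\le\delta\ \Longrightarrow\ |r_k(x'')|\le2\delta\qquad\text{for all }k.$$
*The residuals are taken with respect to $b$.*

*Proof.* Put $g=\sqrt{\eta\delta}$. Except with probability $C\eta/g$, we have $\operatorname{osc}_\eta V\le g$. Feasibility is then constant, and every optimal configuration of a neighbor is within $g$ of the best value in the set $X$ of all configurations of all neighbors.

The set $X$ does not depend on $\theta$. Fix $k$ and a sign. Let $A$ be the best value in $X$ subject to $|r_k|\le\delta$, and $B$ the best subject to $\pm r_k\ge2\delta$. If the implication fails, then $|A-B|\le g$ for some $k$ and sign.

Replacing $\theta$ by $\theta+\alpha a_k$ adds $\alpha(b_k-r_k)$ to each value. So $A-B$ is monotone in $\alpha$, at rate at least $\delta$. Thus $|A-B|\le g$ holds on an interval of length at most $2g/\delta$ on each such line, an event of probability at most $Cg/\delta$. ∎

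### A.3 Optimal Chains Have at Most Two Narrow Edges

Let $v$ be an ancestor of $w$. The *bridge* $B(v,w)$ is the subproblem consisting of the edges of the path from $v$ to $w$, its interior nodes, and all branches hanging from those nodes. The variables $x_v$ and $x_w$ are pinned.

A bridge meets the rest of the tree only at its ends. Hence an optimal configuration restricts to an optimal configuration on any bridge it contains whose other variables are unpinned.

A *chain* is a configuration of a bridge with a tight slanted atom on every path edge. For $v=w$, the bridge is empty and has one trivial chain.

**Proposition A.5 (No chain near fixed pins).** *There is $\delta_*=K^{-O(H)}$, where $H=1$ if all $f$ are concave and $H=1+\log d/\log\log K$ in general, with the following property. Fix a bridge with $v\ne w$ and pins $y$. Except with probability $C/K$, no optimal configuration for pins within $\delta_*$ of $y$ is a chain.*

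*Proof.* Let the path have $p$ edges, and let $x^*$ be the optimal point for $y$. Let $J(\delta)$ be the set of slanted path atoms with $|r_k(x^*)|\le\delta$. Call a set of such atoms *full* if it meets every path edge.

We find $\delta_0=K^{-O(H)}$ such that, with probability at most $C/K$, the point $x^*$ exists and $J(\delta_0)$ is full. Proposition A.4, with threshold $\delta_0/2$ and $\eta=\delta_*=\delta_0/(2K^2)$, then finishes the proof.

**Case I: concave pieces.** Put $\delta_0=K^{-2}$ and $\eta=1/K$. The set $J(0)$ is almost surely not full, by (G2), since only $p-1$ path variables are unpinned. It remains to bound the probability that $0<|r_k(x^*)|\le\delta_0$ for a given $k$.

Fix all noise except $b_k$. Consider the values of $b_k$ for which this event holds, the optimum is unique, and the $\eta$-neighbors are stable. Take two such values within $\eta$ of each other. Their optima have the same $s$, and atom $k$ is tight in neither.

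By concavity, both optima remain optimal for this $s$ when the inequality of atom $k$ is dropped, so they have equal values. One of them is feasible for both offsets, so by uniqueness they coincide. The two offsets therefore differ by at most $2\delta_0$.

These values of $b_k$ thus have measure at most $2\delta_0$ in every interval of length $\eta$. With Proposition A.3, the total probability is at most $C\eta+C\delta_0/\eta\le C/K$.

**Case II: arbitrary pieces.** Define the *excess* $\operatorname{ex}(J)=|J|-(p-1)$. Full sets have excess at least one. Put $\rho=\log_2K$. We claim that for $\delta\le K^{-11}$, except with probability $C/K^2$,
$$J(\delta)\text{ full}\ \Longrightarrow\ \operatorname{ex}J(K^9\delta)>\rho\cdot\operatorname{ex}J(\delta).\tag{1}$$

Cut the cube of possible offsets into equal subcubes of side $\eta\in[K^4\delta,2K^4\delta]$, and put $\delta'=K^4\eta$. Let $b^\circ$ be the center of the subcube containing $b$, and $x^\circ$ the optimal point for the offsets $b^\circ$. Let $J^\circ$ consist of the slanted path atoms with $|b_k^\circ-a_k\cdot x^\circ|\le3\delta'$.

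Apply Proposition A.4 with the thresholds $\delta'$ and $4\delta'$. Except with probability $C/K^2$, if $x^*$ exists then so does $x^\circ$, and
$$J(\delta)\subseteq J^\circ\subseteq J(8\delta')\subseteq J(K^9\delta).$$
If (1) nevertheless fails, then $J(\delta)$ is a full subset of $J^\circ$ of excess at least $j=\max(1,\operatorname{ex}(J^\circ)/\rho)$.

Condition on $\theta$, $\xi$ and the subcube. This fixes $J^\circ$ and leaves the offsets independent and uniform on intervals of length $\eta$. A full subset must contain every atom that is alone on its edge in $J^\circ$. There are at most $2\operatorname{ex}(J^\circ)$ other atoms, so the number of full subsets is at most $4^{\operatorname{ex}(J^\circ)}\le K^{2j}$. By Proposition A.1(a), the failure probability is at most
$$K^{2j}(4m/K^4)^j\le4m/K^2.$$
This proves the claim.

Let $h$ be the least integer with $\rho^h\ge d+1$, and put $\delta_0=K^{-2-9h}$. Apply (1) $h$ times; note that $h\le C$. Except with probability $C/K^2$, fullness of $J(\delta_0)$ implies $\operatorname{ex}J(K^{-2})>p+1$. Some edge then has three atoms with $|r_k|\le K^{-2}$ at one point. By Proposition A.1(a), this has probability at most $C/K^2$. ∎

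From now on, put $\delta=\delta_*^2/4$. If the slanted atoms of each edge are parallel, put $\delta=K^{-2}$ instead. An edge is *narrow* in a configuration if two of its slanted atoms have $|r_k|\le\delta$. A chain is *tame* if at most two of its path edges are narrow.

**Proposition A.6 (Tameness).** *Let $\mathcal T$ be the event that every optimal chain, in every bridge and for all pins, is tame. Then $\Pr[\mathcal T]\ge1-C/K$.*

*Proof.* Assume the conclusion of Proposition A.1(b). In the parallel case, no edge is narrow.

Otherwise, suppose an optimal chain has three narrow edges. Let $v$ be the lower end of the first, and $w$ the upper end of the third. Then $v\ne w$, and the restriction to $B(v,w)$ is an optimal chain. Its pins are within $2\sqrt\delta=\delta_*$ of the corresponding coordinates of two corners, one on each of these edges.

Clip those coordinates to $[-1,1]$. They depend only on offsets outside $B(v,w)$, so Proposition A.5 applies conditionally on them. Take a union bound over the at most $m^4$ pairs of corners. ∎

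### A.4 Counting Chains

A *literal* is an atom together with a truth value. A *pattern* chooses one slanted literal on each path edge of a bridge. A chain *realizes* the pattern if the chosen atoms are tight and have the chosen truth values.

Let $\nu_{v,w}(z)$ be the number of patterns realized by optimal tame chains of $B(v,w)$ with $x_w=z$ and any value of $x_v$. Set $\nu_{v,v}=1$.

**Proposition A.7.** *For every fixed $z$, we have $\mathbb E\,\nu_{v,w}(z)\le C/\delta$.*

*Proof.* Fix the offsets. Together with $z$, a pattern $\pi$ determines all path coordinates. In particular it determines the narrow edges and the value $t_\pi$ of $x_v$. We consider only patterns with at most two narrow edges.

Regard $V$ as a function of $x_v$. For a literal $\lambda=(k,s_k)$, let $V_\lambda$ be the value function restricted to configurations that either have the opposite truth value at $k$ or satisfy $s_kr_k\ge\delta$. Put $\gamma=\sigma/(5(n+m))$. Call $\pi$ *robust* if an optimal chain realizes it and
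$$V(t_\pi)-V_\lambda(t_\pi)\ge\gamma\delta\qquad\text{for every }\lambda\in\pi.$$

**Creating a margin.** Suppose an optimal chain $(x,s)$ realizes $\pi$. For each $(k,s_k)\in\pi$, add $\gamma s_ka_k$ to $\theta$ and $5\gamma s_k$ to $\xi_k$. Relative to $(x,s)$, this changes the value of a competitor $(x',s')$ by
$$-\gamma s_kr_k(x')-5\gamma\,\mathbb 1[s'_k\ne s_k].$$
Since $r_k(x)=0$, we have $|r_k(x')|\le4$. The change is therefore never positive, and it is at most $-\gamma\delta$ for every competitor counted in $V_{(k,s_k)}$. So $\pi$ becomes robust.

This translation depends only on $\pi$, and moves each noise coordinate by at most $5\gamma$. Let $\Pr'$ refer to tilts and rewards uniform on $[-\sigma-5\gamma,\sigma+5\gamma]$. Since $(1+5\gamma/\sigma)^{n+m}\le3$,
$$\Pr[\text{an optimal chain realizes }\pi]\le3\,{\Pr}'[\pi\text{ is robust}].$$

**Counting robust patterns.** Group the robust patterns by their narrow edges and their literals on those edges. There are at most $(2m+1)^2$ groups.

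Two patterns $\pi,\pi'$ in one group differ on an edge that is not narrow. Let $\lambda$ be the literal of $\pi$ there. In the optimal chain realizing $\pi'$, the atom of $\lambda$ has either the opposite truth value or a residual larger than $\delta$ in absolute value. Hence $V-V_\lambda$ vanishes at $t_{\pi'}$, whereas it is at least $\gamma\delta$ at $t_\pi$.

Ordering the group by $t_\pi$ shows that its size is at most
$$1+\frac1{\gamma\delta}\sum_\lambda\operatorname{Var}(V-V_\lambda),$$
where $\operatorname{Var}$ denotes total variation. Now average over the offsets and use Proposition A.2. ∎

### A.5 Counting Sources

For a node $w$, let $Z_w$ contain the following values of $x_w$:

- those at which an atom mentioning only $x_w$, and belonging to $w$ or to a child edge of $w$, is tight;
- those at which the lines of two atoms of one child edge of $w$ cross.

Then $|Z_w|\le m^2$. Moreover, $Z_w$ is independent of the noise in any bridge whose lower end is $w$.

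**Proposition A.8 (Local maxima).** *Fix $v$ and $f\in\mathcal F$. The number of local maxima of $f+M_v$ with a finite value, multiplied by $\mathbb 1_{\mathcal T}$, has expectation at most $C/\delta$.*

*Proof.* Let $y$ be such a local maximum, with an optimal configuration $(x,s)$. Let $Q$ be the set of nodes reached from $v$ through edges that have a tight slanted atom.

**Case I: $x_w\in Z_w$ for some $w\in Q$.** Then $y$ is determined by $w$, $x_w$ and the pattern of an optimal tame chain. By independence and Proposition A.7, the expected number of these $y$ is at most $C/\delta$.

**Case II: $x_w\notin Z_w$ for all $w\in Q$.** By (G2), each edge inside $Q$ has exactly one tight atom. No other tight atom mentions a variable of $Q$. So there is a direction $\mu$, supported on $Q$, that keeps these atoms tight and along which $x$ can move slightly both ways. Scale it so that $\mu_w=\|\mu\|_\infty=1$ for some $w\in Q$.

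Let the *type* $\tau$ record $w$, $s$ and the tight atoms inside $Q$. Given $\tau$, the coordinates in $Q$ are affine functions of $z=x_w$, with slopes at most one in absolute value. As $y$ is a local maximum, the derivative along $\mu$ of $f(x_v)$ plus the value is zero. This equation has the form
$$\theta_w=\Phi_\tau(z),$$
where $\Phi_\tau$ does not depend on $\theta_w$ and $|\Phi_\tau'|\le C$.

Let $A_\tau$ be the set of $z$ for which some configuration of type $\tau$ with $x_w=z$ restricts to a tame chain of $B(v,w)$ and is optimal when both $x_v$ and $x_w$ are pinned. This set does not depend on $\theta_w$. On $\mathcal T$, our local maximum gives a point $z\in A_\tau$, and $(\tau,z)$ determines $y$. By the area formula,
$$\int\#\{z\in A_\tau:\Phi_\tau(z)=\theta_w\}\,d\theta_w\le C\,|A_\tau|.$$

For fixed $z$, a pattern determines the path coordinates. By (G1), it then almost surely determines the optimal configuration and hence its type. So at most $\nu_{v,w}(z)$ types with this $w$ have $z\in A_\tau$. The expected count in this case is at most
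$$C\sum_w\int_{-1}^1\mathbb E\,\nu_{v,w}(z)\,dz\le C/\delta.\qquad\blacksquare$$

Let $Y_v$ consist of the irregular points of $M_v$ and the finite-valued local maxima and minima of all functions $h_f=f+M_v$ with $f\in\mathcal F$. Where $h_f$ is continuous, any two local minima enclose a local maximum. Propositions A.3, A.6 and A.8 and Markov's inequality therefore give, except with probability $C/K$,
$$|Y_v|\le T:=K/\delta\qquad\text{for all }v.\tag{2}$$
Between consecutive points of $Y_v$, each $h_f$ is strictly monotone or identically $-\infty$.

Now fix $e=(u,v)$. Write the line of each slanted atom of $e$ as $x_v=\ell(x_u)$. Let $Y_e$ consist of $Y_v$ and the values at which an atom of $e$ mentioning only $x_v$ is tight. Let $S_e$ contain the irregular points of $M_e$, and all $t\in[-1,1]$ such that, for some $f$ and $\ell$, the value $h_f(\ell(t))$ is finite and equals either

1. $h_f(y)$ for some $y\in Y_e$, or
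2. $h_f(\ell'(t))$ for another slanted line $\ell'$ of $e$.

**Proposition A.9 (Sources).** *Except with probability $C/K$, every edge satisfies the following.*

*(a) Let $t\notin S_e$ with $M_e(t)$ finite. Near $t$, either $M_e$ is analytic, or it is an analytic function plus $M_v\circ\ell$ for a slanted line $\ell$, and $x_v=\ell(t)$ is optimal.*

*(b) $|S_e|\le CK^3T^2$.*

*Proof.* Assume (2).

(a) Near $t$, the optimal truth assignment on $e$ is fixed and $M_e$ is continuous. Thus $M_e$ is an analytic function plus the maximum of one $h_f$ over the interval of values of $x_v$ allowed by that assignment. Every maximizer lies in the finite set $Y_e$ or on a slanted line. By upper semicontinuity, limits of maximizers are maximizers.

Since $t\notin S_e$, there are two possibilities. In the first, the maximizer at $t$ is unique, lies on exactly one slanted line, and is not in $Y_e$. Nearby maximizers then lie on that line. In the second, all maximizers at $t$ lie in $Y_e$ and on no slanted line. Nearby maximizers are then among these same points, and the maximum is locally constant.

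(b) Except with probability $C/K$, there are at most $K$ irregular points. Each $h_f$ takes any finite value at most $2T+1$ times, so there are at most $CT^2$ points of the first kind.

For the second kind, fix $f,\ell,\ell'$ and put $\kappa=(KT)^{-2}$. Almost surely, at most one $t$ has $\ell(t)=\ell'(t)$.

Suppose that a solution has $0<|\ell(t)-\ell'(t)|\le\kappa$. By strict monotonicity, a point of $Y_v$ lies between $\ell(t)$ and $\ell'(t)$, endpoints included. Both atoms have residual at most $\kappa$ in absolute value at $(t,\ell(t))$. By Proposition A.1(b), except with probability $C\sqrt\kappa$, their corner has an $x_v$-coordinate within $3\sqrt\kappa$ of $Y_v$.

This coordinate is independent of $Y_v$. By Cramer's rule, it is a linear form in the two offsets with a coefficient of absolute value at least $1/2$, so its density is at most $1/\sigma$. Such solutions therefore occur with probability at most $CT\sqrt\kappa=C/K$.

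The remaining solutions lie in at most two intervals on which $|\ell-\ell'|\ge\kappa$ and both lines take values in $[-1,1]$. Let $h^\circ$ be $f$ plus the value function of the subtree of $v$ with $\theta_v=0$. The solutions satisfy
$$\psi(t):=\frac{h^\circ(\ell(t))-h^\circ(\ell'(t))}{\ell(t)-\ell'(t)}=-\theta_v.$$
The function $\psi$ is independent of $\theta_v$, and Proposition A.2 gives $\mathbb E\operatorname{Var}\psi\le C/\kappa$ on these intervals. By Banach's indicatrix inequality, the number of solutions, integrated over $\theta_v$, is at most $\operatorname{Var}\psi$. Except with probability $C/K$, there are thus at most $K/\kappa=K^3T^2$ solutions. Take a union bound over $e,f,\ell,\ell'$. ∎

### A.6 Proof of Theorem 4.1

Assume $\mathcal T$ and the conclusions of Proposition A.9. The *sources* at $w$ form the set
$$\Sigma_w=Z_w\cup\bigcup_{e\text{ a child edge of }w}S_e,$$
which has size at most $T'=CK^3T^2$.

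**Every breakpoint comes from a source.** We claim that each breakpoint $t$ of $M_v$ has an optimal configuration that restricts to a chain of some $B(v,w)$ with $x_w\in\Sigma_w$. We use induction from the leaves.

The value $M_v(t)$ is finite, since the feasible set is closed. If $t\in\Sigma_v$, take $w=v$. Otherwise the node term of $M_v$ is analytic near $t$, so the message of some child edge $(v,v')$ is not. By Proposition A.9(a), some slanted line $\ell$ of that edge gives an optimal choice $x_{v'}=\ell(t)$ that is a breakpoint of $M_{v'}$. Extend the configuration given by induction across this edge, and complete it optimally on the other branches. This proves the claim.

**Counting.** The chain is optimal, hence tame, and its pattern together with $x_w$ determines $t$. So $M_v$ has at most
$$\sum_w\sum_{z\in\Sigma_w}\nu_{v,w}(z)$$
breakpoints. The set $\Sigma_w$ depends only on noise at or below $w$. The function $\nu_{v,w}$ depends only on the atoms of the bridge and the tilts of its unpinned variables. The two are independent, so Proposition A.7 gives
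$$\mathbb E\Big[\mathbb 1\big[|\Sigma_w|\le T'\big]\sum_{z\in\Sigma_w}\nu_{v,w}(z)\Big]\le CT'/\delta.$$
By Markov's inequality, except with probability $C/K$, every $M_v$ has at most $(K/\delta)^{O(1)}$ breakpoints. By Proposition A.9(a), a breakpoint of $M_e$ lies in $S_e$ or is mapped by a slanted line to a breakpoint of $M_v$. The same bound therefore holds for $M_e$.

**Strict inequalities.** Configurations allow a false atom to be tight, so the messages above are at least those of Sec. 2. We show that the two versions agree at every regular point $t$ with a finite value.

Such a $t$ is interior to the projection of the polytope of the optimal $s$. By (G2), this polytope contains a point where no atom is tight. By convexity, so does its fiber over $t$, and such points are dense in that fiber. The suprema thus coincide. Passing to the messages of Sec. 2 adds at most the irregular points as breakpoints, and there are at most $K$ of them except with probability $C/K$.

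**Choice of $K$.** The total failure probability is at most $C/K$. Take $K=N^{c}$ with a large enough absolute constant $c$, so that $C/K\le\varepsilon$. In the first case of the theorem, $1/\delta=K^{O(1)}$. In the second, $1/\delta=K^{O(1+\log d/\log\log N)}$. The bound $(K/\delta)^{O(1)}$ gives both claims. ∎
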